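# A Short Proof of the Separation Between Monotone and Squared Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic circuit can guarantee non-negative outputs by using non-negative parameters (*monotone* circuits) or by squaring a real-valued output (*squared* circuits). Wang and Van den Broeck proved that, under structured decomposability, monotone circuits can be exponentially smaller than squared ones. Their proof constructs a large nonsingular submatrix for every balanced partition of the variables. We replace this construction with one dimension count, in the style of Shoup and Smolensky. The proof is self-contained and uses no partitions, value matrices or determinants. For the same function of $d$ variables, it improves the lower bound from about $2^{d/8}$ to $\Omega(2^d/d^2)$, which is optimal up to a factor of $O(d^2)$. It also gives an exponential bound for circuits that are not decomposable.

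## 1 Introduction

Tractable probabilistic models are designed so that queries such as marginals can be answered exactly and efficiently. Many of them can be written as probabilistic circuits (PCs), which build a function from sums and products (Choi, Vergari, and Van den Broeck 2020). To describe a distribution, that function must be non-negative. *Monotone* PCs ensure this by forbidding negative parameters. *Squared* PCs allow arbitrary real parameters and square the output, which can save exponentially in size (Loconte et al. 2024).

Wang and Van den Broeck (2025, Theorem 2) showed that squaring can also cost exponentially in size. Their separating function is

$$p(\mathbf V)=1+\sum_{i=0}^{d-1}2^iV_i,\qquad V_i\in\{0,1\}. \tag{1}$$

Their lower bound has four stages. A decomposition theorem reduces circuit size to matrix rank across an unknown balanced partition. An averaging argument finds many rows containing many square roots of primes. A greedy procedure places such entries on the diagonal of a submatrix. Finally, an induction on determinants shows that this submatrix is nonsingular.

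In this work, we show that all four stages can be omitted. Suppose that a decomposable circuit with $s$ parameters computes a square root of $p$. Its outputs include, up to sign, the square roots of all $m$ primes up to $2^d$. The $2^m$ subset products of these outputs are linearly independent over $\mathbb Q$. Yet they are all integer combinations of the same $(m+1)^s$ monomials in the parameters. Therefore

$$2^m\le (m+1)^s,$$

and $s$ must be exponential in $d$.

We make two contributions:

- We prove the separation by this count, for the same function and with a nearly optimal bound (Section 3).
- We show that the count applies, with a weaker exponent, to circuits of arbitrary structure (Section 4).

The method of comparing independent products with monomials in a circuit's constants is due to Shoup and Smolensky (1996), who used it for linear circuits. Our contribution is to apply it to the outputs of a squared PC. We need two classical facts about primes, both of which the original proof also uses in some form. Appendix A proves each in one paragraph.

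## 2 Preliminaries

**Notation.** Throughout, $\mathbf V=\{V_0,\dots,V_{d-1}\}$ is a set of $d\ge2$ Boolean variables, $\mathbf v$ is an assignment to them, and $p$ is the function in Equation 1. We write $P$ for the set of primes up to $2^d$, and $m=|P|$. Since $1$ is not prime, $m+1\le 2^d$.

**Definition 1 (Probabilistic Circuit).** A PC $\mathcal C$ is a finite directed acyclic graph whose nodes are all reachable from a root. Each node $n$ has a set of variables called its *scope*, and computes a real function $f_n$ of them.

- A leaf, or *input node*, has a single variable as its scope and computes an arbitrary function of it.
- A *product node* computes $\prod_c f_c$, where $c$ ranges over its children.
- A *sum node* computes $\sum_c\theta_{n,c}f_c$, with weights $\theta_{n,c}\in\mathbb R$.

The scope of a sum or product node is the union of its children's scopes. We write $f_{\mathcal C}$ for the function at the root. The *size* $|\mathcal C|$ is the number of edges.

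Univariate input nodes are a standard convention (Loconte, Mengel, and Vergari 2025). Some limit on input scopes is necessary, since otherwise one leaf could compute $\sqrt p$. Section 4 also covers constant and multivariate input nodes.

The *parameters* of $\mathcal C$ are its sum weights, together with the two values $f_n(0),f_n(1)$ of each input node. We list them as $\theta_1,\dots,\theta_s$, counting them separately even when their values coincide. Unless the circuit is a single leaf, each input node has an incoming edge, so

$$s\le 3|\mathcal C|. \tag{2}$$

**Definition 2 (Circuit Properties).** A PC is:

- *monotone* if all its parameters are non-negative;
- *smooth* if the children of each sum node have equal scopes;
- *decomposable* if the children of each product node have pairwise disjoint scopes;
- *structured-decomposable* if it is smooth and decomposable, and product nodes with equal scopes partition that scope identically.

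## 3 Expressive Efficiency of Monotone and Squared Decomposable Circuits

Our goal is the following separation.

**Theorem 1** (Wang and Van den Broeck 2025, Theorem 2). *There is a family of non-negative functions of $d$ variables that have monotone structured-decomposable PCs of size polynomial in $d$, while every structured-decomposable PC whose square equals the function has size $2^{\Omega(d)}$.*

We use the following two facts.

**Lemma 1** (Chebyshev). *We have $m\ge 2^d/d-1$.*

**Lemma 2** (Besicovitch 1940). *The $2^m$ numbers $r_S=\prod_{q\in S}\sqrt q$, for $S\subseteq P$, are linearly independent over $\mathbb Q$.*

Every structured-decomposable PC is decomposable, so Theorem 1 follows at once from the next statement.

**Theorem 2 (Separation).** *The function $p$ has a monotone structured-decomposable PC of size at most $9(d-1)$. Every decomposable PC $\mathcal C$ with $f_{\mathcal C}^2=p$ satisfies*

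$$|\mathcal C|\ge\frac{2^d-d}{3d^2}.$$

*Proof.* **Monotone Circuit.** We build nodes with scope $\{V_0,\dots,V_{k-1}\}$ computing $u_k=1$ and $p_k=1+\sum_{i<k}2^iV_i$. For $k=1$, these are input nodes. Let $\mathbf 1_k$ and $V_k$ denote the input nodes over $V_k$ that compute the constant one and the identity. Set

$$u_{k+1}=1\cdot(u_k\times\mathbf 1_k),\qquad p_{k+1}=1\cdot(p_k\times \mathbf 1_k)+2^k\cdot(u_k\times V_k).$$

Each step adds nine edges. Its sums are smooth, its parameters are non-negative, and all its products split their scope into $\{V_0,\dots,V_{k-1}\}$ and $\{V_k\}$. The circuit rooted at $p_d$ is as required.

**Lower Bound.** Fix an assignment $\mathbf v$ and regard the parameters of $\mathcal C$ as indeterminates. By induction from the leaves, each $f_n(\mathbf v)$ is a polynomial with integer coefficients and degree at most one in each parameter:

- An input node returns a single parameter.
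- The weights of a sum node do not occur in its children's polynomials.
- The children of a product node have disjoint scopes. Every node has non-empty scope, so their subcircuits share no node, and hence no parameter.

Now $p$ takes every value in $\{1,\dots,2^d\}$. For each $q\in P$, there is therefore an assignment $\mathbf v_q$ with $f_{\mathcal C}(\mathbf v_q)=\pm\sqrt q$. For each $S\subseteq P$, we obtain

$$r_S=\pm\prod_{q\in S}f_{\mathcal C}(\mathbf v_q).$$

This product has at most $m$ factors. Expanding it expresses $r_S$ as an integer combination of the real numbers

$$\theta_1^{e_1}\cdots\theta_s^{e_s},\qquad 0\le e_1,\dots,e_s\le m.$$

These numbers span a $\mathbb Q$-vector space of dimension at most $(m+1)^s$. By Lemma 2, that space contains $2^m$ linearly independent elements. Hence

$$2^m\le(m+1)^s\le 2^{ds}. \tag{3}$$

Lemma 1 now gives $s\ge m/d\ge(2^d-d)/d^2$. The circuit is not a single leaf, because $p$ depends on at least two variables. Equation 2 completes the proof. ∎

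A square root of $p$ can have any of $2^{2^d}$ sign patterns. The count handles all of them together, because a change of sign does not affect membership in a vector space. It also places no condition on the parameters, which may be arbitrary real numbers.

**Tightness.** Any function $f$ of $d$ Boolean variables can be expanded recursively, in a fixed variable order, as $(1-V_k)\times f|_{V_k=0}+V_k\times f|_{V_k=1}$. This gives a structured-decomposable PC with $6(2^{d-1}-1)$ edges. Taking $f=\sqrt p$ shows that Theorem 2 is optimal up to a factor of $O(d^2)$.

**Normalization.** If $f_{\mathcal C}^2=cp$ for some $c>0$, we can add a sum node with weight $c^{-1/2}$ above the root. Representing only the normalized distribution thus saves at most one edge.

## 4 Beyond Decomposability

The lower bound used decomposability only to control the degree in each parameter. A much cruder degree bound still gives an exponential separation. In this section, an input node may have a scope of any size $j\ge0$, and its $2^j$ values all count as parameters.

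**Proposition 1 (Arbitrary Circuits).** *Let $\mathcal C$ be a PC, not necessarily smooth or decomposable, whose input nodes have scopes of size at most $k$. If $f_{\mathcal C}^2=p$, then*

$$(|\mathcal C|+d)^2\ge 2^{-k-1}\left(2^d/d-1\right).$$

*In particular, $|\mathcal C|=2^{\Omega(d)}$ whenever $k\le(1-\varepsilon)d$ for a fixed $\varepsilon>0$.*

*Proof.* Fix an assignment $\mathbf v$ and a parameter belonging to a node $u$. The degree of $f_n(\mathbf v)$ in this parameter is at most one for $n=u$. For any other node, it is at most the sum of the degrees at the children. By induction, it is at most the number of directed paths from $n$ to $u$. Such a path is determined by its set of edges, so the degree is at most $2^{|\mathcal C|}$.

The count leading to Equation 3 now gives

$$2^m\le\left(m2^{|\mathcal C|}+1\right)^s\le2^{(|\mathcal C|+d)s}.$$

There are at most $|\mathcal C|+1$ input nodes, so

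$$s\le|\mathcal C|+2^k(|\mathcal C|+1)\le2^{k+1}(|\mathcal C|+d).$$

Thus $m\le2^{k+1}(|\mathcal C|+d)^2$, and Lemma 1 gives the claim. ∎

## 5 Related Work

To our knowledge, earlier separations of monotone from squared circuits all pass through *square root rank*, the least rank of an entrywise square root of a matrix. Fawzi et al. (2015) used primes to construct matrices of rank two and full square root rank. Lee and Wei (2014) developed a related number-field argument for the correlation polytope. Glasser et al. (2019) used the prime matrices to separate non-negative matrix product states from real Born machines.

The two closest works treat general structured-decomposable circuits, where one must also handle an unknown partition of the variables. Wang and Van den Broeck (2025) do this by the construction described in Section 1, building on Martens and Medabalimi (2014) and de Colnet and Mengel (2021). We take from them the function $p$ and the idea of using its prime values. Independently, Loconte, Mengel, and Vergari (2025) obtained a $2^{\Omega(\sqrt d)}$ separation from a similar function, again through square root rank. They also give a $2^{\Omega(d)}$ bound for a graph-based function that is hard for both circuit classes. Gonçalves and Zuidberg Dos Mártires (2026) map the succinctness of broader non-monotone classes.

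Our counting method comes from algebraic complexity. Shoup and Smolensky (1996) proved lower bounds for linear circuits by studying the span of products of matrix entries. Kumar and Volk (2019) give an exposition, including the example of matrices whose entries are square roots of distinct primes. Algebraic numbers have also long been used to obtain polynomials that are hard for general arithmetic circuits (Strassen 1974; Heintz and Sieveking 1980; Baur and Halupczok 1999), and Proposition 1 is in that tradition. The method gives exponential bounds here because a function of only $d$ bits takes exponentially many prime values.

## 6 Conclusion

We have derived the exponential separation of monotone from squared PCs from the inequality $2^m\le(m+1)^s$. The argument is nearly tight for decomposable circuits and extends to arbitrary circuit structures. Like the original theorem, it concerns exact representation by the square of a real function. It does not address approximation or the squared modulus of a complex circuit, since in those settings the outputs need not equal $\pm\sqrt q$.

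## Appendix A: Proofs

Both arguments below are classical. The first is the binomial coefficient argument associated with Chebyshev and Erdős (1932). The second is a folklore trace argument.

**Lemma 1.** *We have $m\ge 2^d/d-1$.*

*Proof.* Let $N=2^d$ and $B=\binom N{N/2}\ge2$. Then $2^N=2+\sum_{i=1}^{N-1}\binom Ni\le NB$. The exponent of a prime $q$ in $B$ is

$$\sum_{j\ge1}\left(\left\lfloor \frac{N}{q^j}\right\rfloor-2\left\lfloor \frac{N}{2q^j}\right\rfloor\right).$$

Each term is $0$ or $1$, and it is $0$ when $q^j>N$. So only primes in $P$ divide $B$, and each contributes a factor of at most $N$. Hence $B\le N^m$, and $2^N\le N^{m+1}=2^{d(m+1)}$. ∎

**Lemma 2.** *The $2^m$ numbers $r_S=\prod_{q\in S}\sqrt q$, for $S\subseteq P$, are linearly independent over $\mathbb Q$.*

*Proof.* Their $\mathbb Q$-span $K$ is non-zero, finite-dimensional and closed under multiplication. For $a\in K$, let $\operatorname{tr}(a)\in\mathbb Q$ be the trace of the linear map $x\mapsto ax$ on $K$. This is $\mathbb Q$-linear in $a$. If $S\ne T$, then $a=r_Sr_T$ is the square root of a non-square integer, and so is irrational. The matrix of $x\mapsto ax$ squares to $a^2I$, so its eigenvalues lie in $\{a,-a\}$. Thus $\operatorname{tr}(a)$ is both rational and an integer multiple of $a$, which forces $\operatorname{tr}(a)=0$. Now suppose that $\sum_Sc_Sr_S=0$ with $c_S\in\mathbb Q$. Multiplying by $r_T$ and taking traces leaves $c_T\,r_T^2\dim_{\mathbb Q}K=0$. Hence $c_T=0$ for every $T$. ∎
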